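# Singular Sets and an Ellipsoid Law for Sparse Optimal Currents in Eddy Current Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse optimal control of the time-harmonic eddy current equations is studied, with componentwise bounds on the current and with tracking of the electric field in the conductor. We ask whether the optimal current is of bang-off-bang type when there is no Tikhonov term. For Lipschitz coefficients and mildly regular targets, its divergence is shown to be locally square integrable and to vanish outside the singular set. For generic electric targets, it follows that the singular set has positive measure in every ball in which the current is not constant. For constant coefficients, a $C^{1,1}$ conductor and a single nondegenerate interior peak of the switching function, we also determine the current just below the critical sparsity parameter. It stays far from its bounds and converges, after rescaling, to an inverted parabola on an ellipsoid. This is the Thomas–Fermi profile of a dipolar Bose–Einstein condensate.

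**Keywords:** Eddy current equations; sparse optimal control; bang-bang principle; singular set; Bellman equation; ellipsoid law

**AMS Subject Classification:** 49K20, 49K30, 35Q60, 35R35

## 1. Introduction

This paper deals with the structure of sparse optimal controls for low-frequency electromagnetic fields. Tröltzsch and Valli [18] added an $L^1$-term to an eddy current control problem in order to select the important wires of a coil. Their sparsity results assume a positive Tikhonov parameter $\nu$. However, if the electric field is tracked with a weight $\nu_E>0$, their problem has a unique solution even for $\nu=0$. It is natural to ask whether this solution really selects wires: is each component of the current either switched off or at its bound?

For scalar equations, this bang-off-bang structure is the expected one; see [9, 19], and [17] for the origin of the $L^1$-approach. It holds whenever the singular set, where the adjoint state equals a switching threshold, has measure zero. Quantitative forms of this hypothesis underlie regularization estimates, discretization estimates and second-order conditions [10, 11, 20].

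We show that the eddy current problem behaves in the opposite way. An optimal current obeys Kirchhoff's law $\operatorname{div}J=0$ outside its singular set, although no such constraint is imposed (Theorem 3.3). As a result, for generic targets the singular set has positive measure near every point where the control switches (Theorem 3.5). These results require local regularity of the coefficients and targets, but no smoothness of the conductor beyond a Lipschitz boundary.

Under the stronger Assumption 4.1, we then compute what replaces the bang-off-bang control. If the sparsity parameter lies a small distance $\delta$ below the value at which the current disappears, the current has amplitude of order $\delta$. It asymptotically fills an ellipsoid with diameter of order $\sqrt\delta$ (Theorem 4.5). The main step is a second derivative estimate for a degenerate Bellman equation that is uniform in $\nu$.

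Control of Maxwell equations has been studied, for instance, with divergence-free currents [21], by adaptive edge elements [15], with boundary controls [3], and for source cloaking [4]. We know of no earlier result on the switching structure for $\nu=0$ in this field.

Several of our tools are borrowed. The difference quotient argument in Section 3 is of the kind used for Bingham flow [6]. Bellman equations with two operators were studied in [7], and one-sided bounds on second differences are classical [14]. The limit profile is known in physics [12], and our verification of it follows the methods developed for anisotropic interaction energies in [8, 13, 16].

## 2. The control problem

### 2.1. *The eddy current model*

We use the setting of [18].

**Assumption 2.1 (Geometry and materials)** *$\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C\Subset\Omega$ is an open Lipschitz set with finitely many components and boundary $\Gamma$, and $\Omega_I=\Omega\setminus\overline{\Omega_C}$ is connected. The real matrices $\mu$ in $\Omega$ and $\sigma$ in $\Omega_C$ are bounded, measurable, symmetric and uniformly positive definite. The frequency $\omega$ is positive.*

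Let $\mathcal V$ be the space of complex fields in $H(\operatorname{curl};\Omega)$ that are curl-free in $\Omega_I$. In $\Omega_I$, each $\mathbf H\in\mathcal V$ has a $\mu$-orthogonal decomposition $\nabla\psi+\sum_k\alpha_k\boldsymbol\rho_k$. Here the $\boldsymbol\rho_k$ form a basis of the curl-free fields with $\operatorname{div}(\mu\boldsymbol\rho)=0$ in $\Omega_I$ and $\mu\boldsymbol\rho\cdot\mathbf n=0$ on $\partial\Omega_I$.

The impressed current is $e^{i\phi}J$, with $J$ real and $\phi$ fixed. Multiplying the targets by $e^{-i\phi}$, we may take $\phi=0$. The state $\mathbf H\in\mathcal V$ is the unique solution of

$$
\int_{\Omega_C}\mathbf E\cdot\operatorname{curl}\overline{\boldsymbol\Phi}+i\omega\int_\Omega\mu\mathbf H\cdot\overline{\boldsymbol\Phi}=0\quad\forall\boldsymbol\Phi\in\mathcal V,\qquad \mathbf E:=\sigma^{-1}(\operatorname{curl}\mathbf H-J).
\tag{2.1}
$$

It depends continuously on $J\in L^2(\Omega_C)^3$ [18, Lemma 2.2]. In particular, $\operatorname{curl}\mathbf E=-i\omega\mu\mathbf H$ in $\Omega_C$ and $\operatorname{div}(\mu\mathbf H)=0$ in $\Omega$.

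### 2.2. *The optimality system*

Given weights $\nu_C,\nu_A,\nu_B\ge0$, put $\mathcal N\mathbf H=\nu_C\mathbf H$ in $\Omega_C$ and $\mathcal N\mathbf H=\nu_A\nabla\psi+\nu_B\sum_k\alpha_k\boldsymbol\rho_k$ in $\Omega_I$. The targets are $\mathbf E_d\in L^2(\Omega_C)^3$ and $\mathbf H_d\in L^2(\Omega)^3$, the latter curl-free in $\Omega_I$. For $\nu,\kappa\ge0$ and $j>0$, we minimize

$$
\frac12\int_\Omega\mu\,\mathcal N(\mathbf H-\mathbf H_d)\cdot\overline{(\mathbf H-\mathbf H_d)}
+\frac{\nu_E}2\int_{\Omega_C}\sigma(\mathbf E-\mathbf E_d)\cdot\overline{(\mathbf E-\mathbf E_d)}
+\int_{\Omega_C}\Big(\frac\nu2|J|^2+\kappa\sum_{\ell=1}^3|J_\ell|\Big)
\tag{2.2}
$$

subject to $|J_\ell|\le j$ for $\ell=1,2,3$. This is problem (4.2) of [18].

Except in Remark 2, **we assume $\nu_E>0$**. The map $J\mapsto\mathbf E$ is injective, so (2.2) is strictly convex and has exactly one minimizer.

The adjoint state $\mathbf W\in\mathcal V$ is the unique solution of

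$$
\int_{\Omega_C}\mathbf D\cdot\operatorname{curl}\overline{\boldsymbol\Phi}=\int_\Omega\mu\mathbf K\cdot\overline{\boldsymbol\Phi}\quad\forall\boldsymbol\Phi\in\mathcal V,
$$

where

$$
\mathbf D:=\sigma^{-1}\operatorname{curl}\mathbf W-\nu_E(\mathbf E-\mathbf E_d),\qquad \mathbf K:=i\omega\mathbf W+\mathcal N(\mathbf H-\mathbf H_d).
$$

Consequently,

$$
\operatorname{curl}\mathbf D=\mu\mathbf K,\quad \operatorname{div}(\sigma\mathbf D)=\nu_E\operatorname{div}(J+\sigma\mathbf E_d)\quad\text{in }\Omega_C,\qquad \operatorname{div}(\mu\mathbf K)=0\quad\text{in }\Omega.
\tag{2.3}
$$

The *switching function* $D=D_J:=\operatorname{Re}\mathbf D$ is the $L^2$-gradient of the first two terms of (2.2).

Let $\beta$ be the subdifferential of $t\mapsto j(|t|-\kappa)_+$. This monotone graph equals $-j$, $0$ and $j$ for $t<-\kappa$, $|t|<\kappa$ and $t>\kappa$, respectively, and it has vertical segments at $\pm\kappa$. By [18, Theorem 4.1] and convexity, $J$ is optimal if and only if

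$$
-J_\ell\in\beta(D_\ell+\nu J_\ell)\quad\text{a.e. in }\Omega_C,\qquad \ell=1,2,3.
\tag{2.4}
$$

**Definition 1** Let $\nu=0$ and let $J$ be optimal. The *singular set* $Z$ is the union of the sets $Z_\ell=\{|D_\ell|=\kappa\}$. By $Z'$ we denote the set of points lying in at least two of them. We call $J$ *bang-off-bang* in a set if $J\in\{-j,0,j\}^3$ a.e. there.

By (2.4), $J$ is bang-off-bang outside $Z$. The usual hypothesis of bang-bang theory would read

$$
\operatorname{meas}\{\,||D_\ell|-\kappa|\le\varepsilon\,\}\le C\varepsilon^\alpha\qquad\forall\varepsilon>0,\quad \ell=1,2,3,
\tag{2.5}
$$

for some $\alpha>0$. It implies $\operatorname{meas}Z=0$.

For a given unit vector $e$, we write

$$
\mathrm d_hf=\frac{f(\cdot+he)-f}{h},\qquad \mathrm d_h^2f=\frac{f(\cdot+he)+f(\cdot-he)-2f}{h^2}.
$$

## 3. Singular sets of optimal currents

### 3.1. *Regularity of the optimal current*

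The following is required throughout this section.

**Assumption 3.1 (Local regularity)** *The coefficients $\sigma$ and $\mu$ are locally Lipschitz in $\Omega_C$. Moreover, $\operatorname{curl}\mathbf H_d$ and $\operatorname{div}(\sigma\mathbf E_d)$ are locally square integrable in $\Omega_C$.*

**Theorem 3.2 (Regularity)** *For all $\nu,\kappa\ge0$, the optimal control satisfies $D\in H^1_{\rm loc}(\Omega_C)^3$ and $\operatorname{div}J\in L^2_{\rm loc}(\Omega_C)$.*

*Proof.* In $\Omega_C$ we have $\operatorname{curl}\mathbf K\in L^2_{\rm loc}$ and $\operatorname{div}(\mu\mathbf K)=0$. A local Helmholtz decomposition and interior $H^2$-regularity give $\mathbf K\in H^1_{\rm loc}$. Hence $\operatorname{curl}D\in H^1_{\rm loc}$.

Fix a ball $B\Subset\Omega_C$. Applying the Helmholtz decomposition in $\mathbb R^3$ to a cut-off of $D$, we write $D=R+\nabla\varphi$ in $B$, with $\operatorname{div}R=0$. Since $-\Delta R=\operatorname{curl}\operatorname{curl}D$, we have $R\in H^2_{\rm loc}(B)^3$. By (2.3),

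$$
\operatorname{div}(\sigma\nabla\varphi-\nu_EJ)=g\in L^2_{\rm loc}(B).
$$

Let $\eta\in C_0^\infty(B)$ and $X=\|\eta\nabla\mathrm d_h\varphi\|_{L^2}$. Testing with $\mathrm d_{-h}(\eta^2\mathrm d_h\varphi)$ and estimating the terms with $\sigma$ and $g$ in the standard way, we find

$$
cX^2\le C(1+X)+\nu_E\int\mathrm d_hJ\cdot\nabla(\eta^2\mathrm d_h\varphi),
\tag{3.1}
$$

with $c,C>0$ independent of small $h$. Now

$$
\nabla(\eta^2\mathrm d_h\varphi)=\eta^2\mathrm d_hD+Y,\qquad Y:=2\eta\,\mathrm d_h\varphi\,\nabla\eta-\eta^2\mathrm d_hR,
$$

and $\|Y\|_{H^1}\le C(1+X)$. The monotonicity of $\beta$ in (2.4) gives $\mathrm d_hJ\cdot\mathrm d_hD\le0$ a.e. Thus the integral in (3.1) is at most

$$
\int\mathrm d_hJ\cdot Y=-\int J\cdot\mathrm d_{-h}Y\le C\|J\|_{L^2}(1+X).
$$

It follows that $X\le C$. Hence $\varphi\in H^2_{\rm loc}(B)$ and $D\in H^1_{\rm loc}(B)^3$. The assertion on $\operatorname{div}J$ follows from (2.3) and $\nu_E>0$. □

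### 3.2. *Kirchhoff's law*

**Theorem 3.3 (Kirchhoff's law)** *Let $\nu=0$. The optimal control satisfies $\operatorname{div}J=0$ a.e. in $\{J\in\{-j,0,j\}^3\}\setminus Z'$. In particular, $\operatorname{div}J=0$ a.e. outside $Z$.*

*Proof.* Outside $Z'$, two components of $D$ differ from $\pm\kappa$. By symmetry, we may consider the points where these are $D_2$ and $D_3$.

For $k=2,3$, let $I_k$ be a compact interval that does not contain $\pm\kappa$. Choose $\theta_k\in C_0^\infty(\mathbb R)$ equal to one on $I_k$ and supported in the same component of $\mathbb R\setminus\{\pm\kappa\}$. By Theorem 3.2,

$$
\zeta:=\theta_2(D_2)\,\theta_3(D_3)\in H^1_{\rm loc}.
$$

By (2.4), $J_2$ and $J_3$ take fixed values $v_2$ and $v_3$ wherever $\zeta\neq0$. Choose $v_1\in\{-j,0,j\}$, and put $v=(v_1,v_2,v_3)$ and $w=\zeta(J_1-v_1)$. Then $\zeta(J-v)=we_1$. Since $J$ is bounded, the product rule gives

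$$
\partial_1w=\zeta\operatorname{div}J+\nabla\zeta\cdot(J-v)\in L^2_{\rm loc}.
\tag{3.2}
$$

Therefore $w$ is locally absolutely continuous on almost every line parallel to $e_1$, and $\partial_1w=0$ a.e. in $\{w=0\}$.

On the set $\{D_2\in I_2,\ D_3\in I_3,\ J_1=v_1\}$ we have $w=0$, $\zeta=1$ and $J=v$. So (3.2) yields $\operatorname{div}J=0$ a.e. there. Countably many such sets cover the set in the statement. □

**Corollary 3.4** *Let $\nu=0$, and let the optimal control be bang-off-bang in an open set $G\subset\Omega_C$. Then $\operatorname{div}J=0$ in $G$, provided that one of the following holds:*

*(a) $\operatorname{meas}(Z'\cap G)=0$, which is the case if every component of $\operatorname{curl}D$ is nonzero a.e. in $G$;*

*(b) $J\in BV_{\rm loc}(G)^3$;*

*(c) $J$ is locally constant outside a relatively closed null subset of $G$.*

*Proof.* Case (a) follows from Theorem 3.3. For $k\ne\ell$ we have $\nabla D_k=\nabla D_\ell=0$ a.e. in $Z_k\cap Z_\ell$, so one component of $\operatorname{curl}D$ vanishes there.

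In cases (b) and (c), the distribution $\operatorname{div}J$ is concentrated on a null set. By Theorem 3.2 it is a function, so it vanishes. □

### 3.3. *Generic targets*

We now fix all data except $\mathbf E_d$. Let $\mathcal X$ be a Banach or Fréchet space that contains $C_0^\infty(\Omega_C)^3$ and is continuously embedded in $L^2(\Omega_C)^3$. We require $\operatorname{div}(\sigma\mathbf E_d)\in L^2_{\rm loc}$ for all $\mathbf E_d\in\mathcal X$. Examples are $H^k(\Omega_C)^3$ and $C^k(\overline{\Omega_C})^3$ with $k\ge1$, and $C^\infty(\overline{\Omega_C})^3$.

**Theorem 3.5 (Generic singular sets)** *Let $\nu=0$ and $\kappa\ge0$.*

*(i) For an open dense set of $\mathbf E_d\in\mathcal X$, either the optimal control is constant on each component of $\Omega_C$, or $\operatorname{meas}Z>0$ and (2.5) fails for every $\alpha>0$.*

*(ii) For a residual set of $\mathbf E_d\in\mathcal X$, the following holds in every connected open set $G\subset\Omega_C$ in which $J$ is not constant: $\operatorname{div}J\not\equiv0$ in $G$ and $\operatorname{meas}(Z\cap G)>0$. If, in addition, one of the conditions (a)–(c) of Corollary 3.4 holds, then $J$ is not bang-off-bang in $G$.*

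*Proof.* For an open set $G\subset\Omega_C$, let $\mathcal X_G$ be the set of targets whose optimal control is divergence free in $G$.

This set is closed. Indeed, if targets converge in $L^2$, every weak accumulation point of their optimal controls is optimal for the limit target, by lower semicontinuity. By uniqueness, the controls converge weakly to the optimal control of that target. Hence the boundary $\partial\mathcal X_G$ is closed and nowhere dense.

We claim that $J$ is locally constant in $G$ if $\mathbf E_d$ is an interior point of $\mathcal X_G$. Take a ball $B\Subset G$, an index $\ell$, and a real $\chi\in C_0^\infty(G)$ with $\nabla\chi=e_\ell$ in $B$. For small $\varepsilon>0$, both targets $\mathbf E_d\pm\varepsilon\nu_E^{-1}\nabla\chi$ belong to $\mathcal X_G$.

Since $\sigma\mathbf E=\operatorname{curl}\mathbf H-J$, passing to these targets changes (2.2) by

$$
\pm\varepsilon\int_{\Omega_C}J\cdot\nabla\chi+\text{const}.
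$$

The integral vanishes for controls that are divergence free in $G$. The three optimal controls all belong to this subspace, so they coincide by uniqueness. Their switching functions are $D$ and $D\pm\varepsilon\nabla\chi$. Therefore (2.4) gives

$$
-J_\ell\in\beta(D_\ell-\varepsilon)\cap\beta(D_\ell+\varepsilon)\quad\text{a.e. in }B.
$$

This intersection is empty if $||D_\ell|-\kappa|<\varepsilon$. Thus $D_\ell$ omits the $\varepsilon$-neighborhoods of $\pm\kappa$ a.e. in $B$. An $H^1$-function on a ball that omits an interval stays on one side of it. Hence $J_\ell$ is constant in $B$, which proves the claim.

For (i), take the complement of $\partial\mathcal X_{\Omega_C}$ and apply Theorem 3.3.

For (ii), remove the sets $\partial\mathcal X_B$ for all balls $B\Subset\Omega_C$ with rational center and radius. For a remaining target, $\operatorname{div}J=0$ in a connected open set $G$ forces $J$ to be constant in each such ball in $G$, and hence in $G$. The assertions follow from Theorem 3.3 and Corollary 3.4. □

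*Remark 1* For the Poisson equation, the control is bang-bang if the Laplacian of the adjoint state is nonzero a.e. The condition on $\operatorname{curl}D$ in (a) is of the same kind, but here it generically rules out bang-off-bang switching. We do not know whether Corollary 3.4 holds without any of (a)–(c). The conclusion $\operatorname{meas}(Z\cap G)>0$ does not need these conditions.

*Remark 2* The tracking of the electric field is essential. Suppose that $\nu=\nu_E=\nu_C=0$ and $\kappa>0$, and that $\sigma,\mu$ are scalar constants in $\Omega_C$. Then $-\Delta\mathbf D=i\omega\mu\sigma\mathbf D$, so $D$ is analytic. If $\operatorname{meas}Z_\ell>0$, then $D_\ell\equiv\pm\kappa$ in a component of $\Omega_C$. The real part of the equation gives $\operatorname{Im}\mathbf D_\ell=0$ there, and the imaginary part then gives $\kappa=0$. So in this case $\operatorname{meas}Z=0$ for every target.

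## 4. The onset of the optimal current

### 4.1. *The limit profile*

Let $D^0$ be the switching function of the control $J=0$. It depends on neither $\nu$ nor $\kappa$. By (2.4), the zero control is optimal exactly when

$$
\kappa\ge\kappa_0:=\max_\ell\|D^0_\ell\|_{L^\infty(\Omega_C)}.
$$

We study $\kappa=\kappa_0-\delta$ for small $\delta>0$.

**Assumption 4.1 (Interior peak)** *The boundary $\Gamma$ is of class $C^{1,1}$, and $\mu$ in $\Omega$ and $\sigma$ in $\Omega_C$ are positive scalar constants. The field $D^0$ is continuous on $\overline{\Omega_C}$ and $\kappa_0>0$. The equation $|D^0_\ell(x)|=\kappa_0$ holds for exactly one pair $(\ell,x_0)$, and $x_0\in\Omega_C$. Near $x_0$, the function $D^0_\ell$ is of class $C^2$ with nonsingular Hessian.*

The condition on $D^0$ is stable under perturbations that are uniformly small and $C^2$-small near $x_0$. After a change of coordinates and, if necessary, of the sign of the targets, we have $\ell=1$, $x_0=0$ and

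$$
q(x):=D^0_1(x)+\kappa_0=x\cdot Ax+o(|x|^2),
$$

with $A$ symmetric and positive definite. Fix $r,a>0$ such that $B_{3r}\Subset\Omega_C$, $q\in C^2(B_{3r})$ and $\min\{q(x),x\cdot Ax\}\ge a|x|^2$ in $B_{3r}$. Here $B_r$ is the ball of radius $r$ about the origin.

Put $\gamma=\nu_E/\sigma$ and $\lambda=\nu_C\mu/\gamma$. For $t\ge0$, let $T_t$ be the Fourier multiplier on $L^2(\mathbb R^3)$ with symbol

$$
m_t(\xi)=\nu+\gamma\,\frac{\xi_1^2+t}{|\xi|^2+t}.
$$

We write $\langle\cdot\rangle$ for the mean over $\theta\in S^2$. For a symmetric positive semidefinite matrix $M$, define

$$
Q(\theta)=\theta\cdot M\theta,\qquad \Psi(M)=\langle m_0\,Q^{-3/2}\rangle .
$$

**Lemma 4.2 (Profile)** *The function $\Psi$ has a unique minimizer $M$ subject to $\operatorname{tr}(AM)=3$, and $M$ is positive definite. Set*

$$
\mathcal E=\{y\cdot M^{-1}y<1\},\qquad c_0=\frac1{\Psi(M)\sqrt{\det M}},\qquad U(y)=c_0\,(1-y\cdot M^{-1}y)_+ .
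\tag{4.1}
$$

*Then $w_0:=T_0U+y\cdot Ay-1$ vanishes in $\mathcal E$ and is positive outside $\overline{\mathcal E}$.*

*Proof.* The admissible set is compact and convex. The function $\Psi$ is lower semicontinuous, strictly convex where it is finite, and finite at $A^{-1}$. So there is a unique minimizer.

Suppose that $M\theta^0=0$ for a unit vector $\theta^0$. Then $Q(\theta)\le C|\theta-\theta^0|^2$. Since $m_0(\theta)\ge\gamma\theta_1^2$, we get $\langle m_0Q^{-5/2}\rangle=\infty$, even if $\theta^0_1=0$. By monotone convergence, the one-sided derivative of $\Psi$ at $M$ in the direction $A^{-1}-M$ is

$$
\tfrac32\Psi(M)-\tfrac32\langle m_0Q^{-5/2}\,\theta\cdot A^{-1}\theta\rangle=-\infty .
$$

This contradicts minimality, so $M$ is positive definite. The multiplier rule now gives

$$
3\langle m_0Q^{-5/2}\theta\theta^{\top}\rangle=\Psi(M)A,
\tag{4.2}
$$

where the multiplier is found by taking the trace against $M$.

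The integral of $U$ over the plane $\{y\cdot\theta=s\}$ is

$$
\mathcal RU(\theta,s)=\frac{\pi}{2\Psi(M)}\,Q^{-1/2}\,(1-s^2/Q)_+^2 .
$$

Fourier inversion in polar coordinates gives

$$
T_0U(y)=-\frac1{8\pi^2}\int_{S^2}m_0(\theta)\,\partial_s^2\mathcal RU(\theta,y\cdot\theta)\,d\theta .
$$

This identity is first obtained for mollifications of $U$. It passes to the limit a.e. because $\partial_s^2\mathcal RU$ is bounded and piecewise continuous. Thus

$$
T_0U(y)=\frac1{\Psi(M)}\Big\langle m_0Q^{-3/2}\Big(1-\frac{3(y\cdot\theta)^2}{Q}\Big)\mathbf 1_{\{(y\cdot\theta)^2<Q\}}\Big\rangle .
$$

Without the indicator function, the right-hand side would equal $1-y\cdot Ay$, by (4.2). We have $\max_\theta(y\cdot\theta)^2/Q=y\cdot M^{-1}y$. So the indicator is identically one for $y\in\mathcal E$. For $y\notin\overline{\mathcal E}$, it removes a set of positive measure on which the integrand is negative a.e. □

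### 4.2. *Two auxiliary results*

For a real function $u$, we introduce the potential

$$
p=-\gamma\,\frac{e^{-\sqrt\lambda|x|}}{4\pi|x|}*u .
$$

It satisfies

$$
(\Delta-\lambda)p=\gamma u,\qquad T_\lambda u=\nu u+(\partial_1^2-\lambda)p .
\tag{4.3}
$$

The first lemma isolates the principal part of the switching function.

**Lemma 4.3 (Principal part)** *For $u\in L^2$ supported in $\overline{B_r}$,*

$$
D_{ue_1}=D^0+\nabla\partial_1p-\lambda pe_1+Su,
$$

*where $S$ is linear and $\|Su\|_{H^4(B_{2r})}+\|Su\|_{L^\infty(\Omega_C)}\le C\|u\|_{L^2}$.*

*Proof.* By linearity, we may take zero targets. All norms below are bounded by $C\|u\|_{L^2}$.

(i) From (2.1) and (2.3) we obtain in $\Omega_C$

$$
\begin{aligned}
-\Delta\mathbf E&=-i\omega\mu(\sigma\mathbf E+ue_1)+\sigma^{-1}\nabla\partial_1u,\\
-\Delta\mathbf D&=i\omega\mu\sigma(\mathbf D+\nu_E\mathbf E)+\nu_C\mu(\sigma\mathbf E+ue_1)-\gamma\nabla\partial_1u .
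\end{aligned}
$$

Put $\mathbf F=\nu_E\mathbf E+\nabla\partial_1p$ and $\mathbf S=\mathbf D-\nabla\partial_1p+\lambda pe_1$. By (4.3), the terms containing $\nabla\partial_1u$ cancel in $\Delta\mathbf F$. Hence $\Delta\mathbf F\in L^2$ and $\mathbf F\in H^2_{\rm loc}$. Using $\nu_C\mu=\lambda\gamma$, we also find

$$
(-\Delta-i\omega\mu\sigma)\mathbf S=(\lambda+i\omega\mu\sigma)(\mathbf F-\lambda pe_1)\in H^2_{\rm loc}.
$$

Therefore $Su:=\operatorname{Re}\mathbf S$ belongs to $H^4_{\rm loc}(\Omega_C)^3$.

(ii) Near $\Gamma$ we use the following result [1, 2]. On a bounded $C^{1,1}$ domain and for $s\in\{2,6\}$, a field $\mathbf v$ with $\mathbf v,\operatorname{curl}\mathbf v,\operatorname{div}\mathbf v\in L^s$ and $\mathbf v\cdot\mathbf n=0$ belongs to $W^{1,s}$, with the corresponding estimate.

In particular, the fields $\boldsymbol\rho_k$ are of class $H^1$ up to $\Gamma$. Since $\operatorname{div}\mathbf H=0$ in $\Omega$, we also have $\mathbf H\in H^1_{\rm loc}(\Omega)^3$. Thus $\mathcal N\mathbf H\in L^6_{\rm loc}(\Omega)^3$.

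Next, $\operatorname{curl}\mathbf W\in L^2$ and $i\omega\operatorname{div}\mathbf W=-\operatorname{div}\mathcal N\mathbf H$. So $\Delta\mathbf W\in W^{-2,6}_{\rm loc}$ and $\mathbf W\in L^6_{\rm loc}(\Omega)^3$. It follows that $\operatorname{curl}\mathbf D=\mu\mathbf K\in L^6(\Omega_C)^3$.

Let $\eta$ be smooth, zero in $B_{3r/2}$ and one outside $B_{2r}$. By (i), $\mathbf D$ is bounded on the support of $\nabla\eta$, and it is divergence free outside $\overline{B_r}$. Its normal trace on $\Gamma$ vanishes, because the curl of every field in $\mathcal V$ has this property.

Applying the quoted result with $s=2$ and then with $s=6$ gives $\eta\mathbf D\in W^{1,6}\subset L^\infty$. Finally, $p$ and $\nabla^2p$ are bounded outside $B_{2r}$. □

The second lemma is the key estimate. We use Bony's maximum principle [5]: if $z\in W^{2,s}_{\rm loc}(\mathbb R^3)$, $s>3$, has a local maximum at $x^*$, and $(a_{k\ell})$ is bounded, measurable and positive semidefinite, then $\operatorname{ess\,liminf}_{x\to x^*}\sum a_{k\ell}\partial_k\partial_\ell z\le0$.

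**Lemma 4.4 (Uniform estimate)** *Let $\nu>0$ and $0<\delta\le1$. Let $V\in C^2(\mathbb R^3)$ satisfy $V\ge a|x|^2-2\delta$ and $|\nabla^2V|\le b$. There is a unique $u\in L^2(\mathbb R^3)$ with*

$$
u\ge0,\qquad w:=T_\lambda u+V\ge0,\qquad uw=0 .
\tag{4.4}
$$

*With a constant $C$ depending only on $a,b,\gamma,\lambda$, and not on $\nu$,*

$$
u+|\nabla^2p|+|p|\le C\delta,\qquad \operatorname{supp}u\subset B_{C\sqrt\delta}.
$$

*Proof.* (i) System (4.4) characterizes the minimizer of the strictly convex, coercive functional $\frac12(T_\lambda u,u)+\int Vu$ over $u\ge0$. The growth of $V$ gives $u\in L^1$.

By (4.4), $\mathrm d_h^2w\ge0$ a.e. in $\{u>0\}$. Multiplying by $u$ and integrating, we obtain

$$
(T_\lambda\mathrm d_hu,\mathrm d_hu)\le\int u\,\mathrm d_h^2V .
\tag{4.5}
$$

Since $\nu>0$, this shows $u\in H^1\subset L^6$. Hence $p$ belongs to $W^{2,6}_{\rm loc}$, is nonpositive and tends to zero at infinity.

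(ii) By (4.3), $T_\lambda u=\mathcal Lp$, where

$$
\mathcal L=\partial_1^2-\lambda+\frac\nu\gamma(\Delta-\lambda).
$$

Thus (4.4) is the Bellman equation $\min\{(\Delta-\lambda)p,\ \mathcal Lp+V\}=0$. Let $\mathcal A$ be the linear operator that equals $\Delta-\lambda$ in $\{u=0\}$ and $\mathcal L$ in $\{u>0\}$. Consider

$$
z=\mathrm d_h^2p-p/\delta .
$$

Almost everywhere, we have

$$
\begin{aligned}
\mathcal Az&=\gamma\,\mathrm d_h^2u\ge0&&\text{in }\{u=0\},\\
\mathcal Az&=\mathrm d_h^2w-\mathrm d_h^2V+V/\delta\ge-b-2+a|x|^2/\delta&&\text{in }\{u>0\}.
\end{aligned}
$$

The term $-p/\delta$ in $z$ makes the right-hand side positive far from the origin. This will allow a comparison without any prior knowledge of the support of $u$.

(iii) Put $R=9(b+3)/(2a)$ and $t=|x|^2/(R\delta)$, and define the barrier

$$
g=(b+3)R\delta\,(1+t)^{-1/2}.
$$

Direct differentiation gives

$$
\Delta g=-3(b+3)(1+t)^{-5/2}<0,\qquad \partial_1^2g\le(b+3)\big(-1+\tfrac92t\big)=-b-3+a|x|^2/\delta .
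$$

Since $g>0$, we conclude that $\mathcal A(z-g)\ge\min\{1,|\Delta g|\}$ a.e.

The function $z-g$ tends to zero at infinity, and the zero-order coefficient of $\mathcal A$ is nonpositive. Bony's principle therefore excludes a positive maximum. With $C_1=(b+3)R$, we obtain

$$
\mathrm d_h^2p+|p|/\delta\le C_1\delta\qquad\text{for all }h\text{ and }e.
$$

(iv) Evaluating this at a minimum point of $p$ gives $|p|\le C_1\delta^2$. Letting $h\to0$ gives $\nabla^2p\le C_1\delta I$. On the other hand, $\Delta p\ge\lambda p\ge-\lambda C_1\delta^2$. Hence $|\nabla^2p|\le C\delta$, and (4.3) yields $u\le C\delta$.

Finally, in $\{u>0\}$ we have

$$
a|x|^2-2\delta\le V=-T_\lambda u\le|(\partial_1^2-\lambda)p|\le C\delta ,
$$

which bounds the support. □

### 4.3. *The ellipsoid law*

**Theorem 4.5 (Ellipsoid law)** *Let Assumption 4.1 hold. There are $\delta_0,C>0$ such that, for all $\nu\ge0$ and $0<\delta<\delta_0$, the optimal control for $\kappa=\kappa_0-\delta$ has the form $J=u_\delta e_1$, with*

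$$
0\le u_\delta\le C\delta<j,\qquad \operatorname{supp}u_\delta\subset B_{C\sqrt\delta}.
\tag{4.6}
$$

*For fixed $\nu\ge0$, put $U_\delta(y)=\delta^{-1}u_\delta(\sqrt\delta\,y)$. Then, with $U$ and $\mathcal E$ from (4.1), as $\delta\to0$,*

$$
U_\delta\to U\ \text{ in }L^s(\mathbb R^3)\ \text{ for }1\le s<\infty,\qquad \operatorname{meas}\big(\{U_\delta>0\}\,\triangle\,\mathcal E\big)\to0 .
$$

*In particular,*

$$
\operatorname{meas}\{J\ne0\}\sim\operatorname{meas}(\mathcal E)\,\delta^{3/2},\qquad \|J\|_{L^1}\sim\tfrac25c_0\operatorname{meas}(\mathcal E)\,\delta^{5/2}.
$$

*Even for $\nu=0$, the optimal control is not bang-off-bang.*

*Proof.* (i) *Construction for $\nu>0$.* Choose $\chi\in C_0^\infty(B_{2r})$ with $0\le\chi\le1$ and $\chi=1$ in $B_r$. Let $\mathcal K$ be the set of real $v\in L^2$ that are supported in $\overline{B_r}$ and satisfy $\|v\|_{L^2}\le\delta^{3/2}$. For $v\in\mathcal K$, define

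$$
V_v=\chi q+(1-\chi)\,x\cdot Ax-\delta+\chi\,(Sv)_1 .
$$

Lemma 4.3 and the embedding $H^4\subset C^2$ give $\|\chi(Sv)_1\|_{C^2}\le C\delta^{3/2}$. For small $\delta$, Lemma 4.4 therefore applies to $V_v$ with fixed $a$ and $b$. The solution $u=\Theta v$ has $\|u\|_{L^2}\le C\delta^{7/4}$ and support in $B_{C\sqrt\delta}$. So $\Theta$ maps $\mathcal K$ into itself.

Two solutions of (4.4) satisfy $\int(w-w')(u-u')\le0$. This gives

$$
\nu\|\Theta v-\Theta v'\|_{L^2}\le\|\chi(S(v-v'))_1\|_{L^2}.
$$

By Lemma 4.3, $\Theta$ is continuous and compact. Schauder's theorem provides a fixed point $u$.

(ii) *Optimality.* Let $D=D_{ue_1}$. Lemmas 4.3 and 4.4 give $\|D-D^0\|_{L^\infty(\Omega_C)}\le C\delta$. By Assumption 4.1, for small $\delta$ we have

$$
|D_2|,\ |D_3|,\ D_1<\kappa\quad\text{in }\Omega_C,\qquad D_1>-\kappa\quad\text{outside }B_r .
$$

In $B_r$, Lemma 4.3 and (4.3) give

$$
w:=D_1+\nu u+\kappa=T_\lambda u+V,\qquad V=q-\delta+(Su)_1,
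\tag{4.7}
$$

so that $w\ge0$ and $uw=0$ there. Since $0\le u\le C\delta<j$, condition (2.4) holds, and $ue_1$ is the optimal control.

All constants and smallness conditions above are independent of $\nu$. As $\nu\to0$, the optimal controls converge weakly to the optimal control for $\nu=0$, by lower semicontinuity and uniqueness. This proves (4.6) for $\nu=0$ as well. By (2.4) and Lemma 4.3, relation (4.7) with $w\ge0$ and $uw=0$ also remains true.

(iii) *Weak convergence.* Fix $\nu\ge0$. The functions $U_\delta$ are uniformly bounded and supported in a fixed ball $B\supset\mathcal E$. Rescaling (4.7) gives, for $|y|<r/\sqrt\delta$,

$$
w_\delta:=T_{\lambda\delta}U_\delta+V_\delta\ge0,\qquad U_\delta w_\delta=0,\qquad V_\delta(y):=\delta^{-1}V(\sqrt\delta\,y).
$$

Since $\|Su_\delta\|_{C^2(B_r)}\le C\delta^{7/4}$, we have $V_\delta\to y\cdot Ay-1$ in $C^2_{\rm loc}$.

Moreover, $(T_{\lambda\delta}-T_0)U_\delta\to0$ in $L^2$. Indeed, the Fourier transforms of $U_\delta$ are bounded in $L^2\cap L^\infty$, and $|m_{\lambda\delta}-m_0|\le\gamma\lambda\delta/(|\xi|^2+\lambda\delta)$. By Lemma 4.2,

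$$
0\ge\int_B(w_\delta-w_0)(U_\delta-U)=\big(T_0(U_\delta-U),\,U_\delta-U\big)+o(1).
$$

Hence $T_0(U_\delta-U)\to0$ in $L^2$, and $w_\delta\to w_0$ in $L^2(B)$. Since $m_0>0$ a.e., we also get $U_\delta\rightharpoonup U$.

(iv) *Strong convergence.* The argument for (4.5) applies to $U_\delta$ for small $h$. We sum over the coordinate directions and let $h\to0$. Fatou's lemma and $|\xi|^2m_{\lambda\delta}\ge\nu|\xi|^2+\gamma\xi_1^2$ give

$$
\nu\|\nabla U_\delta\|_{L^2}^2+\gamma\|\partial_1U_\delta\|_{L^2}^2\le\int U_\delta\,\Delta V_\delta\longrightarrow2\operatorname{tr}A\int U,
$$

where the first term is omitted if $\nu=0$.

In $\mathcal E$, Lemma 4.2 gives $(\nu\Delta+\gamma\partial_1^2)U=\Delta T_0U=-2\operatorname{tr}A$. Testing with $U\in H_0^1(\mathcal E)$, we find

$$
\nu\|\nabla U\|_{L^2}^2+\gamma\|\partial_1U\|_{L^2}^2=2\operatorname{tr}A\int U .
$$

Together with weak convergence, these relations imply $\partial_1U_\delta\to\partial_1U$ in $L^2$. The Poincaré inequality in the direction $e_1$ yields $U_\delta\to U$ in $L^2$. By (4.6), the convergence holds in every $L^s$ with $s<\infty$.

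Since $U>0$ in $\mathcal E$, the measure of $\mathcal E\setminus\{U_\delta>0\}$ tends to zero. The set $\{U_\delta>0\}\setminus\mathcal E$ lies in $B\cap\{w_\delta=0\}$. Its measure tends to zero because $w_\delta\to w_0$ in $L^2(B)$ and $w_0>0$ a.e. outside $\mathcal E$.

The asymptotic formulas follow by scaling. Finally, $J\neq0$ because $\kappa<\kappa_0$, so (4.6) shows that $J$ is not bang-off-bang. □

*Remark 3* The symbol $m_0(\theta)$ is proportional to $1+\varepsilon_{\rm dd}(3\theta_1^2-1)$, with

$$
\varepsilon_{\rm dd}=\frac{\nu_E}{\nu_E+3\sigma\nu}.
$$

Thus $U$ is the Thomas–Fermi density of a condensate with relative dipolar strength $\varepsilon_{\rm dd}$ in the harmonic trap $y\cdot Ay$ [12]. The problem without Tikhonov term corresponds to $\varepsilon_{\rm dd}=1$, which is the stability threshold of the condensate.

### 4.4. *An example: a Gaussian target*

Let the geometry and coefficients be as in Assumption 4.1, with $0\in\Omega_C$. Take $\nu=0$, $\mathbf H_d=0$ and

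$$
\mathbf E_d=\nu_E^{-1}\nabla\chi,\qquad \chi=-x_1\exp\big(-x_1^2/3-x_2^2-x_3^2\big).
$$

We have $\int_{\Omega_C}\nabla\chi\cdot\operatorname{curl}\overline{\boldsymbol\Phi}=0$ for all $\boldsymbol\Phi\in\mathcal V$. So the adjoint state of $J=0$ vanishes, and $D^0=\nabla\chi$.

The function $|\partial_1\chi|$ attains its maximum $1$ only at the origin, while $|\partial_2\chi|$ and $|\partial_3\chi|$ are at most $\sqrt3/\mathrm e<1$. Hence Assumption 4.1 holds with $\kappa_0=1$ and $A=I$.

By uniqueness and symmetry, $\mathcal E$ is a spheroid with axis $e_1$. By (4.2), the ratio $\tau$ of its length to its width solves

$$
\int_0^1\frac{t^2(3t^2-1)}{\big(1+(\tau^2-1)t^2\big)^{5/2}}\,dt=0 .
$$

The integral is positive for $\tau\le1$, so $\tau>1$; numerically, $\tau\approx2.18$. Although the peak of the switching function is isotropic, the first current to appear is stretched along its own direction. The limiting ratio is independent of the conductor, the frequency, the material constants, the weights and the bound $j$.
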